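# Optimal Transport between Tractable Models: The Approximation Threshold Is Three

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the optimal transport (OT) cost between two high-dimensional distributions that are each given by a tractable probabilistic model. Ciotinga and Choi asked whether the Wasserstein distance $W_p$ between probabilistic circuits is NP-hard for finite $p$. We show that $W_p^p$ is NP-hard even to approximate within any constant factor below 3. This holds for distributions on $\{0,1\}^d$ that are each a product of constant-size blocks. We then show that the factor is exact: for block products, a linear program approximates both $W_1$ and $W_2^2$ within a factor 3 and supplies a transport plan. For metric costs, we extend the threshold to hierarchical models of bounded depth and to contracting tree models, up to an arbitrarily small additive error per coordinate. When the two models share their structure, this additive error is the only loss.

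## 1 Introduction

Optimal transport (OT) measures the difference between two probability distributions by the cheapest way of turning a sample of one into a sample of the other. It is a standard tool in generative modeling (Arjovsky et al. 2017) and domain adaptation (Courty et al. 2017). When the supports are listed explicitly, OT is a linear program of polynomial size.

A distribution on $d$ variables is usually given by a model, and its support is exponentially large. For tractable models, such as tree Bayesian networks and probabilistic circuits, sampling and marginal inference take polynomial time. Much less is known about transport. Ciotinga and Choi (2025) proved that $W_\infty$ between circuits on Boolean variables is coNP-hard, and left open whether $W_p$ is NP-hard for finite $p$, such as $p=1$ or $2$. Beigi et al. (2025) asked how to find transport maps of small or optimal cost in time polynomial in the dimension.

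In this paper, we answer the first question and determine the best approximation factor for several basic model classes. We begin with *block products*, whose coordinates split into independent blocks. If both distributions use the same blocks, OT is a sum of small problems. The difficulty arises when their blocks differ.

First, we prove that the OT cost between two block products on $\{0,1\}^d$ is NP-hard to approximate within $3-\varepsilon$ (Theorem 1). The blocks have constant size and the gap is linear in $d$. Our two distributions are invariant under a common group of translations. Each is simple alone, but transport between them minimizes over this group, and that minimization encodes Label Cover.

Next, we give a matching algorithm (Theorem 2). It solves a local linear program and transports a sample in three steps, through two intermediate product distributions. Its factor is 3 for both $W_1$ and $W_2^2$, whatever the block size.

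Finally, we treat models with large dependent components, including mixtures of products, hidden Markov models, and Chow–Liu trees (Theorem 3 and Corollary 1). For bounded state spaces, under a depth or contraction condition, we obtain the factor 3 with additive error $\delta d$ for every fixed $\delta>0$. The factor is again optimal. It drops to 1 when the two models have the same structure.

In summary, for these classes, a mismatch between two tractable structures costs exactly a factor 3.

## 2 Related Work

Taşkesen et al. (2023) proved that OT between the uniform distribution on $\{0,1\}^d$ and a two-point distribution in $\mathbb R^d$ is #P-hard. This gives weak hardness for circuits with real-valued leaves. It requires exponentially small error, and the same paper gives a pseudo-polynomial algorithm for these instances. Altschuler and Boix-Adserà (2022) proved hardness for Wasserstein barycenters, where the number of marginals grows. Our lower bound has two marginals, Boolean variables, and constant relative error.

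Several algorithms bound OT from above by restricting the coupling. Examples include mixture couplings (Delon and Desolneux 2020), transition couplings (O'Connor et al. 2022), coupling circuits for compatible circuits (Ciotinga and Choi 2025), and Knothe–Rosenblatt transport from a product distribution (Beigi et al. 2025). These works do not give a constant-factor guarantee relative to unrestricted OT. In the other direction, local marginal relaxations are standard for graphical models (Wainwright and Jordan 2008) and have been proposed for OT (Khoo and Tang 2025). We round a relaxation of this kind.

Our proofs use known tools. Khot and Naor (2006) identified transport between cosets of a code with the quotient distance. Takeda et al. (2024) reduced OT with cyclic symmetry to a smaller OT problem whose cost is a minimum over the group. Lemma 1 is this reduction for translations of the cube. Our gadget combines complementary sets from set cover reductions (Lund and Yannakakis 1994) with the encoding of covering problems by codes (Arora et al. 1997; Guruswami et al. 2005). Section 6 uses the shifting technique (Baker 1994), the coupling of Marton (1986), and dynamic programming for bicausal transport (Backhoff et al. 2017).

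## 3 Preliminary

### 3.1 Notations

Let $[d]=\{1,\dots,d\}$ and let $\Sigma$ be a finite alphabet. For $A\subseteq[d]$, $x_A$ is the restriction of $x\in\Sigma^d$ to $A$, and $\mu_A$ is the corresponding marginal of $\mu$. The set of couplings of $\mu$ and $\nu$ is $\Pi(\mu,\nu)$. The Hamming weight of $z\in\mathbb F_2^d$ is $|z|$. All input probabilities and costs are rational.

### 3.2 Optimal Transport with a Separable Cost

For costs $c_i:\Sigma\times\Sigma\to\mathbb R_{\ge0}$, put $c_A(x,y)=\sum_{i\in A}c_i(x_i,y_i)$ and $c=c_{[d]}$. Define

$$
\mathrm{OT}(\mu,\nu)=\min_{\pi\in\Pi(\mu,\nu)}\mathbb E_{(X,Y)\sim\pi}\,c(X,Y).
$$

We also write $\mathrm{OT}(X,Y)$ for the OT cost between the laws of $X$ and $Y$.

The cost is *metric* if every $c_i$ is a metric. It is *quadratic* if $c_i(s,t)=\|\Phi_i(s)-\Phi_i(t)\|^2$ for maps $\Phi_i$ into a Euclidean space. These two classes give $W_1$ and $W_2^2$. On $\{0,1\}^d$, the cost $\|x-y\|_p^p$ is the Hamming distance for every $1\le p<\infty$. A result for the Hamming cost is therefore a result for every $W_p^p$.

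## 4 Tractable Models

We consider two assumptions on the input.

**Assumption 1 (block products).** There are partitions $\mathcal A$ and $\mathcal B$ of $[d]$ such that

$$
\mu=\bigotimes_{A\in\mathcal A}\mu_A,\qquad \nu=\bigotimes_{B\in\mathcal B}\nu_B .
$$

Each factor is given by its full probability table.

**Assumption 2 (hierarchical models).** Each of $\mu,\nu$ is a *$(D,q)$-hierarchical model*. Such a model consists of independent *seeds* $\xi_u$. Each seed has a given law on at most $q$ values and a nonempty *scope* $S_u\subseteq[d]$. We require the following.

- Any two scopes of the model are disjoint or nested, and every singleton is a scope.
- Every coordinate lies in the scopes of at most $D$ seeds.
- The coordinate $X_i$ is a given function of the seeds whose scopes contain $i$.

The two models may have unrelated scopes, and scopes may be arbitrarily large.

**Example 1 (probabilistic circuits).** A block product is a product of sums of products of indicators. It is thus a smooth, deterministic, structured-decomposable circuit. The Kullback–Leibler divergence between two block products can be computed from block marginals. Their total variation distance can be estimated additively by sampling (Bhattacharyya et al. 2020).

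**Example 2 (latent trees of bounded depth).** Consider a Bayesian network on a rooted forest with at most $k$ states per node and at most $L$ nodes on each directed path. The coordinates are $d$ observed nodes, and other nodes may be hidden. Take the seed of a node to be a random map from its parent's states to its own states. Its scope is the set of observed nodes in its subtree. After discarding empty scopes and adding constant seeds for singletons, we have an $(L+1,k^k)$-hierarchical model. This covers mixtures of $k$ products and products of such mixtures.

**Example 3 (contracting tree models).** Now allow any depth, but require any two rows of each transition matrix to be within total variation distance $\theta<1$. We call this a *$(k,\theta)$-tree model*. There is no bound on the degrees. Hidden Markov models and Chow–Liu trees with transition probabilities bounded away from zero are examples.

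## 5 The Threshold for Block Products

### 5.1 Reduction by Translation Symmetry

We start with the symmetry reduction discussed in Section 2.

**Lemma 1.** Let $\lambda:\mathbb F_2^d\to\Gamma$ be a linear surjection. Let $\mu,\nu$ be invariant under translation by $\ker\lambda$, and put $\omega(\gamma)=\min\{|z|:\lambda(z)=\gamma\}$. For the Hamming cost,

$$
\mathrm{OT}(\mu,\nu)=\min\ \mathbb E\,\omega(S+T),
$$

where the minimum is over couplings $(S,T)$ of the images of $\mu$ and $\nu$ under $\lambda$.

*Proof.* Every coupling $(X,Y)$ satisfies $|X+Y|\ge\omega(\lambda X+\lambda Y)$. Conversely, given $(S,T)$, choose a minimum-weight $z$ with $\lambda z=S+T$. Draw $X$ uniformly from $\lambda^{-1}(S)$ and put $Y=X+z$. Then $Y$ is uniform on $\lambda^{-1}(T)$. By invariance, $X\sim\mu$ and $Y\sim\nu$, and the cost is $\omega(S+T)$. ∎

### 5.2 Hardness below Three

**Theorem 1.** For every $\varepsilon>0$ there is a constant $C$ for which the following problem is NP-hard. The input is an integer $m$ and two block products on $\{0,1\}^d$, with $d\le Cm$ and all blocks of size at most $C$. For the Hamming cost, distinguish

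$$
\mathrm{OT}(\mu,\nu)=m\qquad\text{from}\qquad \mathrm{OT}(\mu,\nu)\ge(3-\varepsilon)m .
$$

We reduce from Label Cover. An instance is a bipartite graph $(U,V,E)$ without isolated vertices, with label sets $L_U,L_V$ and a surjection $f_e:L_U\to L_V$ for each edge. A labeling $\Lambda$ satisfies $e=(u,v)$ if $f_e(\Lambda(u))=\Lambda(v)$.

We use the following consequence of the PCP theorem and parallel repetition (Arora et al. 1998; Raz 1998; Feige 1998). For every $\eta>0$ there are constants $k,\Delta$ such that, on instances with at most $k$ labels per side and degrees at most $\Delta$, it is NP-hard to distinguish these two cases:

- some labeling satisfies every edge;
- no labeling satisfies more than $\eta|E|$ edges.

*Proof.* Take $\eta=\varepsilon/4$, put $m=|E|$, and order the edges. Fix an integer $t\ge1$ with $k\Delta^2 2^{-t}\le\varepsilon/4$.

*Construction.* A *register at a vertex $w$* is a tuple $(w,e,e',b)$, where $e<e'$ are edges at $w$ and $b$ is a label for $w$. Each register holds an element of $\mathbb F_2^t$. Let $\Gamma_U$ and $\Gamma_V$ be the spaces of assignments to the registers at $U$ and at $V$.

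A choice $a\in L_U$ for an edge $e=(u,v)$ proposes the label $a$ at $u$ and the label $f_e(a)$ at $v$. The register $(w,e,e',b)$ is *controlled*

- by $e$ if $e$ proposes $b$ at $w$;
- by $e'$ if $e'$ proposes a label other than $b$ at $w$.

No other edge controls it. Let $G_{e,a}\subseteq\Gamma_U\times\Gamma_V$ be the subspace of assignments supported on the registers that $e$ controls under the choice $a$.

The coordinates of our cube are the triples $(e,a,g)$ with $g\in G_{e,a}$. Define linear maps

$$
\sigma(x)=(\sigma_U(x),\sigma_V(x))=\sum_{e,a,g}x_{e,a,g}\,g,\qquad \tau_e(x)=\sum_{a,g}x_{e,a,g}\in\mathbb F_2 .
$$

The map $\lambda=(\sigma,\tau)$ is onto $\Gamma_U\times\Gamma_V\times\mathbb F_2^E$. Indeed, the coordinate $(e,a,0)$ changes only $\tau_e$. Also, since $f_e$ is surjective, each register $(w,e,e',b)$ is controlled by $e$ under some choice. Set

$$
\mu=\mathrm{Unif}\{x:\sigma_U(x)=0,\ \tau(x)=\mathbf 0\},\qquad
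\nu=\mathrm{Unif}\{y:\sigma_V(y)=0,\ \tau(y)=\mathbf 1\}.
$$

The registers at $w$, and the parities of the edges at $w$, involve only coordinates of edges at $w$. Hence $\mu$ is a block product with one block for each $u\in U$, and $\nu$ has one block for each $v\in V$. Each edge has at most $k2^{2tk\Delta}$ coordinates. We may therefore take $C=\Delta k2^{2tk\Delta}$, and all tables can be written in polynomial time.

Both distributions are invariant under $\ker\lambda$. Lemma 1 gives

$$
\mathrm{OT}(\mu,\nu)=\min\ \mathbb E\,\omega(\alpha,\beta,\mathbf 1),\tag{1}
$$

where the minimum is over couplings of a uniform $\alpha\in\Gamma_U$ and a uniform $\beta\in\Gamma_V$. Any $z$ with $\tau(z)=\mathbf 1$ has odd weight on the coordinates of each edge. In particular, $\mathrm{OT}(\mu,\nu)\ge m$.

*Completeness.* Suppose $\Lambda$ satisfies every edge, and let each $e=(u,v)$ choose $a_e=\Lambda(u)$. All edges at a vertex then propose the same label, so every register is controlled by exactly one edge. Thus every $(\alpha,\beta)$ can be written as $\sum_e g_e$ with $g_e\in G_{e,a_e}$. The vector with ones at the coordinates $(e,a_e,g_e)$ shows that $\omega(\alpha,\beta,\mathbf 1)=m$. By (1), $\mathrm{OT}(\mu,\nu)=m$.

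*Soundness.* Suppose no labeling satisfies more than $\eta m$ edges. Fix $(\alpha,\beta)$ and any $z$ with $\lambda(z)=(\alpha,\beta,\mathbf 1)$. Call a vertex *good* if all its registers are nonzero in $(\alpha,\beta)$. Call an edge $e$ *light* if $z$ has exactly one nonzero coordinate $(e,a,g)$ on it, and regard $a$ as its choice.

Light edges at a good vertex $w$ propose the same label. To see this, suppose that light edges $e<e'$ propose $b\ne b'$, respectively. Neither controls the register $(w,e,e',b')$. This register is then zero in $\sigma(z)$, a contradiction.

Give each good vertex the common label proposed there, if there is one. The resulting labeling satisfies every light edge with two good endpoints, so there are at most $\eta m$ such edges. Let $m'(\alpha,\beta)$ count the edges with an endpoint that is not good. An edge that is not light carries weight at least 3. Hence

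$$
\omega(\alpha,\beta,\mathbf 1)\ge 3m-2\eta m-2m'(\alpha,\beta).
$$

Under any coupling in (1), each register is uniform. A vertex has at most $k\Delta^2/2$ registers, so $\mathbb E\,m'\le k\Delta^2 2^{-t}m\le\varepsilon m/4$. Therefore $\mathrm{OT}(\mu,\nu)\ge(3-\varepsilon)m$. ∎

By Example 1, Theorem 1 answers the question of Ciotinga and Choi. For every finite $p\ge1$, $W_p$ between circuits on Boolean variables is NP-hard to approximate within any constant factor below $3^{1/p}$.

The same threshold applies to finding a transport plan. Since $d\le Cm$, the cost of a samplable coupling can be estimated to within $\varepsilon m/4$ from a constant number of samples. A polynomial-time sampler of couplings with cost at most $(3-2\varepsilon)\mathrm{OT}$ would thus imply $\mathrm{NP}\subseteq\mathrm{BPP}$.

### 5.3 An Algorithm with Factor Three

Under Assumption 1, call a nonempty intersection $e=A\cap B$, with $A\in\mathcal A$ and $B\in\mathcal B$, a *cell*. Different cells of $A$ lie in different blocks of $\mathcal B$, and conversely. Hence

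$$
\nu_A=\bigotimes_{e\subseteq A}\nu_e,\qquad \mu_B=\bigotimes_{e\subseteq B}\mu_e.\tag{2}
$$

Consider the linear program

$$
\begin{aligned}
\mathrm{LP}=\min\ &\sum_e\mathbb E_{\pi_e}c_e\\
\text{s.t. }\ &\pi_A\in\Pi(\mu_A,\nu_A)\ \ (A\in\mathcal A),\qquad \pi_B\in\Pi(\mu_B,\nu_B)\ \ (B\in\mathcal B),\\
&\pi_A\text{ and }\pi_B\text{ have the same marginal }\pi_e\text{ on each cell }e=A\cap B .
\end{aligned}\tag{3}
$$

These local couplings need not come from a global one. Algorithm 1 applies them one after another.

> **Algorithm 1: Three-step transport**
>
> **Input:** block products $\mu,\nu$ and a sample $X\sim\mu$. Every draw uses fresh randomness.
>
> 1. Solve (3).
> 2. For each $A\in\mathcal A$, draw $Y'_A\sim\pi_A(\cdot\mid x=X_A)$.
> 3. For each cell $e$, draw $X'_e\sim\pi_e(\cdot\mid y=Y'_e)$.
> 4. For each $B\in\mathcal B$, draw $Y_B\sim\pi_B(\cdot\mid x=X'_B)$.
> 5. Return $Y$.

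**Theorem 2.** Under Assumption 1, let the cost be metric or quadratic. The output of Algorithm 1 has law $\nu$, and

$$
\mathrm{LP}\le\mathrm{OT}(\mu,\nu)\le\mathbb E\,c(X,Y)\le3\,\mathrm{LP}.
$$

*Proof.* The marginals of any coupling of $\mu$ and $\nu$ are feasible in (3). This gives the first inequality.

The pairs $(X_A,Y'_A)$ are independent with laws $\pi_A$. By (2), the cells of $Y'$ are independent with laws $\nu_e$. The pairs $(X'_e,Y'_e)$ are therefore independent with laws $\pi_e$. By (2) again, the blocks $X'_B$ are independent with laws $\mu_B$. Thus the pairs $(X'_B,Y_B)$ are independent with laws $\pi_B$. In particular $Y\sim\nu$, which gives the second inequality.

Fix a cell $e=A\cap B$ and put $L_e=\mathbb E_{\pi_e}c_e$. Each of $(X_e,Y'_e)$, $(X'_e,Y'_e)$, and $(X'_e,Y_e)$ has law $\pi_e$. For a metric cost, the triangle inequality gives $\mathbb E\,c_e(X,Y)\le3L_e$.

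For a quadratic cost, write $c_e(x,y)=\|\Phi(x_e)-\Phi(y_e)\|^2$. Given $(X',Y')$, the blocks $X_A$ and $Y_B$ are independent, and their laws depend only on $Y'_A$ and $X'_B$, respectively. The cells of $(X',Y')$ are independent, and $A$ and $B$ share only the cell $e$. Consequently, given $(X'_e,Y'_e)$, the variables $X_e$ and $Y_e$ are independent, with laws $\pi_e(\cdot\mid y=Y'_e)$ and $\pi_e(\cdot\mid x=X'_e)$. Put

$$
Z_1=\Phi(X_e)-\Phi(Y'_e),\quad Z_2=\Phi(X'_e)-\Phi(Y'_e),\quad Z_3=\Phi(X'_e)-\Phi(Y_e).
$$

Let $a=\mathbb E[Z_2\mid Y'_e]$ and $b=\mathbb E[Z_2\mid X'_e]$. Given $(X'_e,Y'_e)$, the vectors $Z_1$ and $Z_3$ are independent with means $a$ and $b$. Hence

$$
\begin{aligned}
\mathbb E\,c_e(X,Y)&=\mathbb E\|Z_1-Z_2+Z_3\|^2\\
&=3L_e-2\mathbb E\|a\|^2-2\mathbb E\|b\|^2+2\mathbb E\langle a,b\rangle\le3L_e .
\end{aligned}
$$

Summing over the cells completes the proof. ∎

The last calculation is the three-step case of the Markov type 2 inequality for Hilbert space (Ball 1992). The triangle inequality alone would give the factor 9.

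For the running time, note that (3) has $O(\sum_A|\Sigma|^{2|A|}+\sum_B|\Sigma|^{2|B|})$ variables. This is at most quadratic in the input length. The estimate $3\,\mathrm{LP}$ is therefore computable in deterministic polynomial time, and Theorem 1 shows that its factor is optimal unless $\mathrm P=\mathrm{NP}$.

## 6 The Threshold for Hierarchical and Tree Models

A hierarchical model may have a single dependent component of size $d$, which makes (3) exponentially large. We instead apply the three-step idea at every scale.

**Theorem 3.** Fix $D$, $q$, and $\delta>0$. Under Assumption 2, let the cost be metric with every $c_i\le1$. A randomized polynomial-time algorithm returns a number $V$ such that, with probability at least $2/3$,

$$
\mathrm{OT}(\mu,\nu)-\delta d\ \le\ V\ \le\ 3\,\mathrm{OT}(\mu,\nu)+\delta d.\tag{4}
$$

If the two models have the same scopes, the factor 3 can be replaced by 1.

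### 6.1 Separation of Scales

Let $X$ have seeds $\xi$ and let $Y$ have seeds $\zeta$. The *size* of a seed $u$ is $|u|=|S_u|$. The sizes in each model sum to at most $Dd$.

Fix integers $R,K\ge2$. For $r\in[K]$, put $s_\ell=R^{r+\ell K}$ for $\ell\ge0$. The sets $\bigcup_\ell[s_\ell,Rs_\ell)$ are disjoint for different $r$. We can thus choose $r$ so that the seeds with sizes in this set have total size at most $2Dd/K$. *Freeze* these seeds by making them constant, and keep their scopes. This changes OT by at most $2Dd/K$. From now on, $X$ and $Y$ denote the frozen models.

The *level* of a seed $u$ is the least $\ell\ge0$ with $|u|<s_\ell$. Singletons have level 0. Write $\xi^\ell,\zeta^\ell$ for the seeds of level $\ell$, and $H^\ell$ for all seeds of both models at levels above $\ell$.

A coupling of the seeds is *causal* if, for every $\ell$, each of $\xi^\ell$ and $\zeta^\ell$ is independent of $H^\ell$. Let $\mathrm{OT}_{\rm c}(X,Y)$ be the least cost of a causal coupling. Large seeds are few, so this restriction costs little.

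**Lemma 2.** $\ \mathrm{OT}(X,Y)\le\mathrm{OT}_{\rm c}(X,Y)\le\mathrm{OT}(X,Y)+2Dd\sqrt{2\ln q/R}$.

The proof is in Appendix A.

### 6.2 Cutting One Model along the Other

Let $\mathcal N=(\mathcal N_\ell)$ be partitions of $[d]$ such that $\mathcal N_\ell$ refines $\mathcal N_{\ell+1}$. We define the model $X^{\mathcal N}$ as follows. Replace each seed of level $\ell$ and scope $S$ by independent copies, one for each part $B\in\mathcal N_\ell$ that meets $S$. This copy has scope $S\cap B$ and keeps the level $\ell$. Each coordinate reads the copies whose scopes contain it. Define $Y^{\mathcal N}$ in the same way.

**Lemma 3.** $\ \mathrm{OT}_{\rm c}(X^{\mathcal N},Y^{\mathcal N})\le\mathrm{OT}_{\rm c}(X,Y)$.

*Proof.* Take an optimal causal coupling and proceed from the highest level downward. For each $B\in\mathcal N_\ell$, draw a complete copy of $(\xi^\ell,\zeta^\ell)$ from its conditional law given $H^\ell$. As the value of $H^\ell$, use the copies already drawn for the parts containing $B$. Use fresh randomness for each $B$.

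Condition on all draws at higher levels. By causality, the copies of $\xi^\ell$ are independent and have their original law. The same holds for the copies of $\zeta^\ell$. We thus obtain a causal coupling of $X^{\mathcal N}$ and $Y^{\mathcal N}$.

For each coordinate $i$, the draws for the parts containing $i$ have the law of the original coupling. The expected cost at $i$ is therefore unchanged. ∎

Let $\mathcal P_\ell$ consist of the maximal scopes of $X$ of level at most $\ell$. These partition $[d]$. Define $\mathcal Q_\ell$ likewise for $Y$, and let $\mathcal P\wedge\mathcal Q$ be the common refinement at each level. Put $X'=X^{\mathcal Q}$ and $Y'=Y^{\mathcal P}$.

Cutting a model along its own partitions has no effect. Cutting both models along $\mathcal P$, $\mathcal P\wedge\mathcal Q$, and $\mathcal Q$ therefore gives, respectively,

$$
(X,Y'),\qquad (X',Y'),\qquad (X',Y).\tag{5}
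$$

**Lemma 4.** Fix $D,q,R,K$ and $\eta>0$. For each pair in (5), $\mathrm{OT}_{\rm c}$ can be estimated in polynomial time with mean absolute error at most $\eta d$.

The proof is in Appendix B.

### 6.3 The Algorithm

> **Algorithm 2: Three-step estimate for hierarchical models**
>
> 1. Choose $K$ and $R$ so that $2D/K$ and $2D\sqrt{2\ln q/R}$ are at most $\delta/12$.
> 2. Freeze seeds as in Section 6.1 and form the pairs (5).
> 3. Estimate their causal costs by Lemma 4, with $\eta=\delta/18$.
> 4. Return the sum of the three estimates. If the models have the same scopes, return only the first.

*Proof of Theorem 3.* Let $V_0$ be the sum of the three exact causal costs. The triangle inequality for OT along $X,Y',X',Y$, together with Lemma 3, gives

$$
\mathrm{OT}(X,Y)\le V_0\le3\,\mathrm{OT}_{\rm c}(X,Y).
$$

Lemma 2 and the bound on the freezing error now give

$$
\mathrm{OT}(\mu,\nu)-\delta d/2\le V_0\le3\,\mathrm{OT}(\mu,\nu)+\delta d/2.
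$$

Since $\mathbb E|V-V_0|\le\delta d/6$, Markov's inequality yields (4). If the scopes agree, then $\mathcal P=\mathcal Q$ and $Y'=Y$. The first causal cost is then $\mathrm{OT}_{\rm c}(X,Y)$, and the same bounds apply with the factor 1. ∎

**Corollary 1.**

(a) For fixed $k$, $\theta<1$, and $\delta>0$, guarantee (4) holds for any two $(k,\theta)$-tree models and metric costs $c_i\le1$. It holds with the factor 1 if the models have the same rooted forest and the same assignment of coordinates to nodes.

(b) For every $\varepsilon>0$ there are $k$, $\theta<1$, and $\delta>0$ such that achieving (4) with the factor $3-\varepsilon$ is NP-hard. This holds for fully observed $(k,\theta)$-tree models with the Hamming cost.

The proof is in Appendix C.

## 7 Discussions and Limitations

(I) The nesting of scopes cannot be dropped. Given $d$ equations $Gs=b$ over $\mathbb F_2$ with three variables each, let $X=Gs$ and $Y=Gs+b$ for uniform $s$. Every coordinate depends on three binary seeds. By Lemma 1, applied to the quotient by the column space of $G$, the OT cost is the least number of violated equations. Håstad (2001) showed that it is NP-hard to distinguish whether this number is at most $\varepsilon d$ or at least $(1/2-\varepsilon)d$. No constant factor is achievable for such models unless $\mathrm P=\mathrm{NP}$.

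(II) Theorem 3 has an additive term, and its running time has a very large constant depending on $D,q,\delta$. We do not prove a factor 3 for arbitrary circuits, or for deep trees without contraction. Our hardness proof uses two different structures and does not address exact computation for compatible circuits.

(III) For real-valued block products and $p>2$, Minkowski's inequality shows that Algorithm 1 approximates $W_p$ within a factor 3. Theorem 1 excludes only factors below $3^{1/p}$. We do not close this gap, which is absent for Boolean variables.

## 8 Conclusion

Wasserstein distances between tractable models are NP-hard to approximate, even when both models are products of constant-size blocks. For block products, the best polynomial-time factor for $W_1$ and $W_2^2$ is exactly 3. Up to a small additive error per coordinate, the same threshold holds for $W_1$ between hierarchical models and between contracting tree models.

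## Appendix A: Proof of Lemma 2

The first inequality is immediate. For the second, lift an optimal coupling of $X$ and $Y$ to a coupling of their seeds. We modify this coupling to make it causal.

Order the seeds of $X$ within each level. For a seed $u$ of level $\ell$, let $\xi_{<u}$ denote the earlier seeds of that level. Using fresh randomness, draw $\hat\xi_u$ so that, given $(H^\ell,\xi_{<u})$, the pair $(\xi_u,\hat\xi_u)$ is a maximal coupling of the conditional law of $\xi_u$ with its unconditional law. Construct $\hat\zeta$ in the same way.

The variable $\hat\xi_u$ has the correct law. It is independent of the collection consisting of $H^\ell$, $\xi_{<u}$, and the fresh randomness used for other seeds. This collection determines $\hat\xi_{<u}$ and all hatted seeds of both models at higher levels. The same holds for $\hat\zeta$. Thus $(\hat\xi,\hat\zeta)$ is a causal coupling.

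Put $p_u=\Pr[\hat\xi_u\ne\xi_u]$. Pinsker's and Jensen's inequalities give $p_u^2\le\frac12I(\xi_u;H^\ell,\xi_{<u})$. Let $n_\ell$ count the unfrozen seeds of both models above level $\ell$. Since the seeds of $X$ are independent, the chain rule gives

$$
\sum_{u\text{ of level }\ell}p_u^2\le\tfrac12I(\xi^\ell;H^\ell)\le\tfrac12n_\ell\ln q .
$$

An unfrozen seed $w$ of level $j\ge1$ has $|w|\ge Rs_{j-1}$, so $\sum_{\ell<j}s_\ell\le2|w|/R$. Summing over $w$ gives $\sum_\ell s_\ell n_\ell\le4Dd/R$. Seeds of level $\ell$ have size below $s_\ell$. By Cauchy–Schwarz,

$$
\sum_u|u|p_u\le\Big(\sum_u|u|\Big)^{1/2}\Big(\frac{\ln q}{2}\sum_\ell s_\ell n_\ell\Big)^{1/2}\le Dd\sqrt{\frac{2\ln q}{R}} .
$$

Changing the seed $u$ changes the cost by at most $|u|$. Adding the corresponding bound for $Y$ proves the lemma. ∎

## Appendix B: Proof of Lemma 4

We treat $(X^{\mathcal N},Y^{\mathcal N})$ for $\mathcal N=\mathcal P$ and $\mathcal N=\mathcal P\wedge\mathcal Q$. The third pair follows by exchanging the models. Call $X^{\mathcal N}$ the first model and $Y^{\mathcal N}$ the second. In both, each seed of level $\ell$ has its scope inside one part of $\mathcal N_\ell$. We regard parts at different levels as distinct.

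**Active parts.** Call $B\in\mathcal N_\ell$ *active* if it contains the scope of a level-$\ell$ seed of the first model. Let $\xi_B$ and $\zeta_B$ be the tuples of level-$\ell$ seeds of the two models inside $B$.

The part of $\mathcal P_\ell$ containing $B$ has size below $s_\ell$. Every original seed of level $\ell$ has size at least $s_\ell/R^K$. That part therefore contains at most $DR^K$ level-$\ell$ seeds of $X$. Hence $\xi_B$ takes at most $J=q^{DR^K}$ values. The tuple $\zeta_B$ may be long, but it is easy to sample.

If $B$ is active, the part of $\mathcal P_\ell$ containing it is a scope of $X$ of level exactly $\ell$. Each coordinate thus lies in at most $D$ active parts. Every part of level 0 is active, since it contains a singleton scope.

Define the parent of an active part to be the lowest active part above it that contains it. This gives a forest with at most $D$ nodes on each directed path. The children of an active part of positive level partition that part.

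**Recursion.** Let $B$ be active of level $\ell$. Let $h$ give the values of the seeds above level $\ell$ whose scopes meet $B$. Define

$$
F_B(h)=\min\ \mathbb E\,G_B(h,\xi_B,\zeta_B),\tag{6}
$$

where the minimum is over couplings of the laws of $\xi_B$ and $\zeta_B$.

For $\ell=0$, $G_B$ is the cost on $B$, which its arguments determine. For $\ell>0$, $G_B$ is the expectation of $\sum_C F_C$ over independent draws of the second model's seeds below level $\ell$. The sum is over the children $C$ of $B$. This specifies every argument of $F_C$, because no seed of the first model meets $C$ at a level strictly between those of $C$ and $B$. We have $0\le F_B,G_B\le|B|$.

We claim that

$$
\mathrm{OT}_{\rm c}(X^{\mathcal N},Y^{\mathcal N})=\sum_{B\text{ a root}}\mathbb E\,F_B,\tag{7}
$$

where the expectation is over the second model's seeds.

In a causal coupling, $\xi_B$ and $\zeta_B$ each have their prescribed law given $H^\ell$. Moreover, given all seeds of levels at least $\ell$, the lower seeds of the second model have their product law. By induction from level 0, the conditional expected cost on $B$ given $H^\ell$ is at least $F_B(h)$. This proves "$\ge$" in (7).

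Conversely, generate the levels from the top. In each active part, use an optimal coupling in (6). In every other part, draw the second model's seeds from their law. Use fresh randomness in each part. No seed is shared by two parts of the same level, so this coupling is causal. Its cost is the right side of (7).

**Estimation.** To estimate $F_B(h)$, draw $M$ independent samples $z_1,\dots,z_M$ of $\zeta_B$. For each value $a$ of $\xi_B$ and each $j$, estimate $G_B(h,a,z_j)$. At level 0 it is known exactly. At higher levels, average the recursive estimates of $\sum_CF_C$ over $M$ independent draws of the lower seeds. Then solve the transport problem between the law of $\xi_B$ and the empirical law of the $z_j$.

First consider the error from using the empirical law. By linear programming duality,

$$
\frac{F_B(h)}{|B|}=\max_{\varphi}\Big\{\mathbb E\,\varphi(\xi_B)+\mathbb E\min_a\Big(\frac{G_B(h,a,\zeta_B)}{|B|}-\varphi(a)\Big)\Big\}.
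$$

We may restrict $\varphi$ to take values in $[0,1]$, because the normalized cost lies in $[0,1]$. The same formula holds for the empirical law. The inner minimum lies in $[-1,1]$ and is 1-Lipschitz in $\varphi$ for the supremum norm. A grid of mesh $1/n$ therefore bounds the mean absolute error of the normalized value by

$$
\kappa(M)=\min_{n\ge1}\big\{2/n+(n+1)^JM^{-1/2}\big\},
$$

which tends to 0 as $M\to\infty$.

Now let $E_t$ bound the mean absolute error divided by $|B|$, uniformly in $h$, over parts of height at most $t$ in the forest. At height $t\ge1$, each estimated cost entry has mean absolute error at most $|B|(M^{-1/2}+E_{t-1})$. There are at most $JM$ entries, and a coupling puts mass at most $1/M$ on each. We may thus take

$$
E_0=\kappa(M),\qquad E_t=\kappa(M)+J\big(M^{-1/2}+E_{t-1}\big).
$$

Finally, estimate the expectation in (7) with $M$ further samples. The total mean absolute error is at most $(E_D+M^{-1/2})d$. This is at most $\eta d$ for a constant $M$ depending only on $D,J,\eta$.

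There are at most $Dd$ active parts, and each is visited at most $M(JM^2)^D$ times. Each visit takes polynomial time. ∎

## Appendix C: Proof of Corollary 1

**(a)** Fix an integer $L$ and a residue $r$ modulo $L$. Detach every non-root node of depth congruent to $r$ from its parent, and give it a fixed state. Couple the original and modified networks from the roots downward, using maximal couplings.

Nodes with no detached ancestor, counting the node itself, always agree. Along a retained edge, agreement persists, and disagreement persists with probability at most $\theta$. A node $j$ edges below its nearest detached ancestor therefore disagrees with probability at most $\theta^j$.

As $r$ varies, each $j\in\{0,\dots,L-1\}$ occurs at most once for a given node. For some $r$, the sum of these bounds over the observed nodes is thus at most $d/(L(1-\theta))$. We find such an $r$ by trying all residues. The choice depends only on the forest and its observed nodes.

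Take $L\ge12/(\delta(1-\theta))$ and modify both models. The OT cost changes by at most $\delta d/6$. By Example 2, the modified models are $(L+1,k^k)$-hierarchical. They have the same scopes if the original structures agree. Applying Theorem 3 with $\delta/2$ proves (a).

**(b)** Take an instance from Theorem 1 with a small parameter $\varepsilon'$. Fix an integer $T\ge1/\varepsilon'$ and a rational $0<\rho\le\varepsilon'/C$. Replace every coordinate by $T$ copies, and add one variable for each block of either partition. At most $2m$ variables are added in the second step.

In the first model, the variable of a block $A\in\mathcal A$ has law $\mu_A$. It is the parent of all copies of the coordinates in $A$. Each copy equals the corresponding bit of its parent, flipped independently with probability $\rho$. The variables of the blocks in $\mathcal B$ are constant. Define the second model symmetrically.

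Both models are fully observed forests over an alphabet of constant size, with $\theta=1-2\rho$. Copying multiplies OT by exactly $T$. The noise and the block variables then change it by at most

$$
2\rho Td+2m\le4\varepsilon'Tm.
$$

It is therefore NP-hard to distinguish a cost at most $(1+4\varepsilon')Tm$ from a cost at least $(3-5\varepsilon')Tm$. The new dimension is at most $(C+2)Tm$. Choosing $\varepsilon'$ and then $\delta$ sufficiently small proves (b). ∎
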